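# Sharp Transfer Rates for Multitask Learning with Nonlinear Output Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central promise of multitask learning is that tasks with many examples can help tasks with few. For tasks whose outputs are tied by nonlinear equations, the guarantee of Ciliberto, Rudi, Rosasco and Pontil depends only on the smallest sample size. We determine how far this dependence can be improved for polynomial relations. Let the tasks have Sobolev smoothness $s$ in dimension $d$, with $n$ examples for each poor task and sufficiently many for each rich task. Unless the rich outputs locally determine the poor ones, the minimax excess risk has order $n^{-2\theta s/(2\theta s+d)}$. Here $\theta\ge1$ is a rational number measuring how slowly the constraint set branches. Spheres and the lemniscate have $\theta=1$, so unlimited data on the rich tasks does not improve the rate. Every rational $\theta>1$ also occurs. With one rich task, we find the rate for all pairs of sample sizes.

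## 1 Introduction

Supervision is rarely spread evenly across related learning problems. Some quantities are cheap to measure and others are expensive, and one hopes to use the former to learn the latter. For a known linear relation between the outputs, the outcome is simple. An output is either determined by the others, or remains free and must be learned at the single-task rate.

Ciliberto, Rudi, Rosasco and Pontil [1] introduced a framework for nonlinear relations, in which the joint output lies in a set $\mathcal C=\{y:\gamma(y)=0\}$. Their estimator has excess risk $O(n_0^{-1/4})$, where $n_0$ is the size of the smallest training set. This leaves open whether the larger training sets can improve the rate. The linear dichotomy gives no answer, because a nonlinear equation typically leaves finitely many choices. If $f_1^2+f_2^2=1$ and $f_1$ is known, only the sign of $f_2$ remains to be learned.

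Our main contribution is to answer this question with matching upper and lower bounds. Learning that sign turns out to be as hard, up to a constant, as learning $f_2$ from scratch. On the other hand, if the circle $(\cos u,\sin u)$ is replaced by the curve $(\cos u,\sin^3u)$, the second task can be learned as though it had $3/2$ times as many derivatives. A single geometric quantity, the *branching modulus* of $\mathcal C$, accounts for both facts and for every other polynomial relation.

## 2 Problem Formulation

Let $\mathcal X=[0,1]^d$ and let $s>d/2$ be an integer. The Sobolev space $H^s$, with $\|f\|_{H^s}^2=\sum_{|\alpha|\le s}\|\partial^\alpha f\|_2^2$, is then a reproducing kernel Hilbert space. Given a nonempty compact constraint set $\mathcal C\subseteq[-1,1]^T$ and a radius $R>\sqrt T$, the tasks form an unknown element of
$$\mathcal F=\mathcal F(\mathcal C)=\{f:\mathcal X\to\mathcal C\ :\ \|f\|_{H^s}\le R\}.$$
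Task $t$ provides examples $y_{it}=f_t(x_{it})+\xi_{it}$, with uniform inputs and standard Gaussian noise, all independent. As in the synthetic experiments of [1], the regression function satisfies the relation.

The first $S$ tasks, $1\le S<T$, are *rich* and have $m$ examples each. The others are *poor* and have $n\le m$ examples each. We write $\pi(c)=(c_1,\dots,c_S)$. We allow $m=\infty$, meaning that $\pi f$ is given to the learner. The minimax excess risk for the square loss, averaged over tasks, is
$$\mathcal R(m,n)=\inf_{\widehat f}\sup_{f\in\mathcal F}\ \frac1T\,\mathbb E\|\widehat f-f\|_2^2 .$$
The infimum is over all estimators, whether or not they respect the constraint. Using only $n$ examples per task gives the classical rate [4], which is our baseline:
$$\mathcal R(m,n)\lesssim n^{-2s/(2s+d)}.\tag{1}$$

### 2.1 Background: Semialgebraic Sets and Polynomial Approximation

A set is *semialgebraic of complexity at most $D$* if it is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$. We assume throughout that $\mathcal C$ is semialgebraic.

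The letter $K$ and the symbols $\lesssim,\asymp$ denote constants and bounds that may depend on $d,s,T,R$ and $\mathcal C$. We call them *uniform* if they depend on $\mathcal C$ only through its complexity. We use four classical facts.

**(F1) Approximation** [5]. For $0<\varepsilon\le1$, the ball of radius $R$ in $H^s$ has an $\varepsilon$-net in the sup norm with at most $\exp(K\varepsilon^{-d/s})$ elements. For each $f$ in the ball, $\mathcal X$ is covered by at most $K\varepsilon^{-d/s}$ dyadic cubes, on each of which $f$ is within $\varepsilon$ of a polynomial of degree less than $s$.

**(F2) Tameness** [6]. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set has finitely many connected components, each semialgebraic and path connected. Each point of its closure is the start of a path that otherwise lies in the set (curve selection). A positive semialgebraic function on $(0,1]$ is monotone near $0$ and is given there by a convergent Puiseux series.

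**(F3) Hardt triviality** [6, Thm. 9.3.2]. Let $Q$ and $Z\subseteq Q\times\mathbb R^k$ be semialgebraic. There is a finite partition of $Q$ into connected semialgebraic sets $A$, with semialgebraic homeomorphisms $Z\cap(A\times\mathbb R^k)\to A\times F_A$ that preserve the first coordinate. The number of parts, and the number of components of each fiber, are bounded in terms of the dimensions and complexities. (These bounds follow by treating the coefficients as additional parameters.)

**(F4) Yomdin–Gromov parametrization** [7]. A semialgebraic set $Y\subseteq[-1,1]^k$ is covered by the images of at most $K$ maps $(0,1)^{k_i}\to Y$, $k_i\le k$, of $C^{s+1}$ norm at most $K$. Here $K$ depends only on $k$, $s$ and the complexity of $Y$.

## 3 Branching of the Constraint Set

Two continuous functions with the same rich coordinates can agree at one input and disagree at another only if $\mathcal C$ lets them separate unobserved. We first measure how quickly this can happen, and then derive an estimator. All proofs are in the Appendix.

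### 3.1 The Branching Modulus

For $z\in\mathbb R^T$, $\varepsilon>0$ and $\eta\in[0,\infty]$, let
$$W(z,\varepsilon,\eta)=\{(a,b)\in\mathcal C^2:\ \|a-z\|\le\varepsilon,\ \|b-z\|\le\varepsilon,\ \|\pi a-\pi b\|\le\eta\}.$$

**Definition 1 (Forks).** An *$(\varepsilon,\eta)$-fork rooted at $c\in\mathcal C$* is a continuous path $(a(u),b(u))_{u\in[0,1]}$ in $W(c,\varepsilon,\eta)$ starting at $(c,c)$. Its *opening* is $\|a(1)-b(1)\|$. The *branching modulus* $\omega_{\mathcal C}(\varepsilon,\eta)$ is the supremum of the openings of all such forks, over all roots. We write $\omega(\varepsilon)=\omega_{\mathcal C}(\varepsilon,0)$.

The modulus is nondecreasing in $\varepsilon$, $\eta$ and $\mathcal C$, and is at most $2\varepsilon$.

**Proposition 2.** *If $\pi$ is locally injective on $\mathcal C$, then $\omega(\varepsilon)=0$ for all $\varepsilon$. Otherwise there is a rational $\theta\ge1$ such that $\omega(\varepsilon)\asymp\varepsilon^\theta$ on $(0,1]$.*

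We call $\theta$ the *branching exponent*, and set $\theta=\infty$ in the first case.

**Example 1 (Pinched Circles).** For rational $q>0$, let
$$E_q=\{c\in[-1,1]^2:|c_2|=(1-c_1^2)^q\},\qquad S=1.$$
Raising both sides to an even power gives a single polynomial equation. The set $E_{1/2}$ is the circle, and $E_{3/2}$ is traced by $(\cos u,\sin^3u)$.

An $(\varepsilon,0)$-fork can leave the diagonal only at $(\pm1,0)$. If its opening is positive, its tips therefore satisfy $1-|c_1|\le2\varepsilon$, and the opening is $O(\min\{\varepsilon,\varepsilon^q\})$. Following the two branches from $(1,0)$ attains this order. Hence $\theta=\max\{1,q\}$, and every rational exponent $\theta\ge1$ occurs.

**Example 2 (A Smooth Surface).** The set $\mathcal C$ need not be singular. Take
$$\mathcal C=\{(u,\,v^2,\,v^3-u^{2k}v,\,v):|u|,|v|\le1\},\qquad S=3,$$
the graph of one of Mond's map germs [8]. Distinct points have the same projection exactly when their parameters are $(u,\pm u^k)$ with $u\ne0$. These pairs approach the diagonal only at $u=0$, so $\theta=k$.

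Many familiar relations have the smallest possible exponent.

**Proposition 3.** *We have $\theta=1$ in each of the following cases.*

1. *Some fiber of $\pi|_{\mathcal C}$ is infinite. This includes every convex $\mathcal C$ on which $\pi$ is not injective.*
2. *$\mathcal C$ is a smooth submanifold without boundary of dimension at least $S$, such as the unit sphere.*
3. *$\mathcal C$ is the lemniscate $c_1^4=c_1^2-c_2^2$, with either task rich.*

### 3.2 Learning from the Rich Tasks

Call $f\in\mathcal F$ a *lift* of $g$ if $\pi f=g$. By (F1), $O(\varepsilon^{-d/s})$ bits describe a function in $\mathcal F$ to accuracy $\varepsilon$. The next result shows that, given $g$, the same number of bits describes a lift to accuracy $\omega(\varepsilon)$.

**Theorem 4 (Entropy of Lifts).** *Let $0<\varepsilon\le1$, $\eta\in[0,\infty]$ and $g:\mathcal X\to\mathbb R^S$. The set $\{f\in\mathcal F:\|\pi f-g\|_\infty\le\eta/2\}$ can be partitioned into at most $\exp(K\varepsilon^{-d/s})$ classes, with $K$ uniform, so that the following holds. If $f,f'$ lie in one class, then for every $x$ the pair $(f(x),f'(x))$ is the end of an $(\varepsilon,\eta)$-fork rooted at $f(x)$. In particular,*
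$$\|f-f'\|_\infty\le\omega_{\mathcal C}(\varepsilon,\eta).$$

Our estimator first learns $g$ from the rich tasks. It then takes one representative from each class, and selects among them by least squares on the poor tasks. Its output takes values in $\mathcal C$. Whereas the estimator of [1] imposes the constraint separately at each input, this one chooses a branch over whole regions of $\mathcal X$.

### 3.3 Extensions: Inexact Relations

Following [1], we model violations of the relation by
$$\mathcal C_\delta=\{y\in[-1,1]^T:\operatorname{dist}(y,\mathcal C)\le\delta\}.$$
These sets have complexity bounded independently of $\delta$. Polynomially small violations preserve the order of the modulus.

**Proposition 5.** *If $\theta<\infty$, there is $\kappa\ge\theta$ such that $\omega_{\mathcal C_\delta}(\varepsilon,\delta)\le2\,\omega(\varepsilon)$ for all small $\varepsilon$ and all $\delta\le\varepsilon^\kappa$.*

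**Example 3 (Thickened Pinched Circles).** For $\mathcal C=E_q$ with $q>1$, and $\varepsilon,\delta\le1$,
$$\omega_{\mathcal C_\delta}(\varepsilon,0)\asymp\min\{\varepsilon,\ \varepsilon^q+\delta\}.$$
The lower bound comes from Example 1 and the vertical segment of length $\delta$ at $(1,0)$.

For the upper bound, points of $\mathcal C_\delta$ satisfy $|c_2|=(1-c_1^2)^q+O(\delta)$. Tips whose second coordinates have the same sign are therefore $O(\delta)$ apart. If the signs differ, one of the two paths crosses $c_2=0$, where $1-|c_1|\lesssim\delta^{1/q}$. Both tips then have $|c_2|\lesssim(\delta^{1/q}+\varepsilon)^q+\delta\lesssim\varepsilon^q+\delta$.

## 4 Minimax Rates of MTL with Nonlinear Constraints

We begin with a lower bound for all sample sizes. It is proved by placing a copy of one fork in each cell of a grid, so that the learner must identify the branch taken in every cell.

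**Theorem 6 (Lower Bound).** *There is a uniform $\varepsilon_0\in(0,1]$ such that, for $n\le m\le\infty$, $0<\varepsilon\le\varepsilon_0$ and $M=\varepsilon^{-d/s}$,*
$$\mathcal R(m,n)\gtrsim\min\Big\{\omega_{\mathcal C}\big(\varepsilon,\sqrt{M/m}\big)^2,\ \frac Mn\Big\},$$
*with a uniform constant.*

Together with Theorem 4, this determines the value of unlimited data on the rich tasks.

**Theorem 7.** *For all $n\ge1$, with uniform constants,*
$$\mathcal R(\infty,n)+\frac1n\ \asymp\ \inf_{0<\varepsilon\le1}\Big\{\omega(\varepsilon)^2+\frac{\varepsilon^{-d/s}}n\Big\}.$$

For a fixed relation we obtain the following classification, which is our main result.

**Theorem 8 (Transfer Rates).** *Exactly one of the following holds.*

1. *$\pi$ is injective on $\mathcal C$, and $\mathcal R(\infty,n)=0$.*
2. *$\pi$ is locally injective but not injective, and $e^{-Kn}\lesssim\mathcal R(\infty,n)\lesssim e^{-n/K}$.*
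3. *$\theta<\infty$, and there is $\nu\ge1$ such that, for all $n^\nu\le m\le\infty$,*
$$\mathcal R(m,n)\asymp n^{-\frac{2\theta s}{2\theta s+d}}.\tag{2}$$
*The lower bound in (2) holds for every $m\ge n$.*

If $\theta=1$, then (1) and (2) settle all sample sizes. With one rich task we can do the same for every finite $\theta$.

Suppose that $S=1$ and $1<\theta<\infty$. The fibers of $\pi|_{\mathcal C}$ are finite by Proposition 3. By cell decomposition [6], $\mathcal C$ is a finite union of points and *arcs* $\{(z,v(z)):\alpha\le z\le\beta\}$ that meet only at endpoints. Each $v$ is continuous, semialgebraic, and $C^1$ on $(\alpha,\beta)$.

Let $p\ge1$ be the least number such that every $v$ is Hölder continuous with exponent $1/p$. The Puiseux expansions at the endpoints show that $p$ exists and is rational. They also show that, along some arc and near one of its endpoints $o$,
$$|c_1-o_1|\asymp\|c-o\|^p.\tag{3}$$

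**Theorem 9 (All Sample Sizes).** *Let $S=1$ and $1<\theta<\infty$. For all $1\le n\le m\le\infty$,*
$$\mathcal R(m,n)\asymp n^{-\frac{2\theta s}{2\theta s+d}}+\min\Big\{n^{-\frac{2s}{2s+d}},\ m^{-\frac{2s}{2ps+d}}\Big\}.$$

**Limits of Nonlinear MTL.** The circle, the lemniscate and the sphere are the smooth or curved examples used in [1]. For all three, the minimax risk has order $n^{-2s/(2s+d)}$ however large $m$ is. Hence no estimator can remove the dependence on the smallest sample size. This concerns the rate in $n$, and is compatible with the dependence on $T$ discussed in [1].

Our lower bounds also hold under the exact assumptions of [1, Sec. 4]. Replace the Gaussian outputs by outputs in $\{-2,2\}$ with mean $f_t(x)$. The conditional mean of the embedding $(y^2,y,1)$ is then $(4,f_t,1)$, which lies in the kernel space. The Kullback–Leibler divergence between outputs with means $a,b\in[-1,1]$ is still at most $(a-b)^2/2$, and the lower bounds use no other property of the noise.

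**Gains from Nonlinear MTL.** When $\theta>1$, the relation multiplies the effective smoothness by $\theta$. No linear relation has this intermediate effect. For instance, the astroid $(\cos^3u,\sin^3u)$ has $\theta=3/2$ by the argument of Example 1, and $p=3/2$ because of its cusps at $(0,\pm1)$. For $d=s=1$, Theorem 9 gives three regimes.

| Rich sample size | Minimax risk |
|---|---|
| $n\le m\le n^{4/3}$ | $n^{-2/3}$ |
| $n^{4/3}\le m\le n^{3/2}$ | $m^{-1/2}$ |
| $m\ge n^{3/2}$ | $n^{-3/4}$ |

Since Theorem 7 is uniform, it also gives the cost of violating a relation. For the sets of Example 3, with constants independent of $\delta$,
$$\mathcal R(\infty,n)\asymp n^{-\frac{2qs}{2qs+d}}+\min\big\{\delta^2,\ n^{-\frac{2s}{2s+d}}\big\}.$$
Finally, the gain does not require knowing the equations.

**Corollary 10.** *Let $m=\infty$ and fix $D$. A single estimator, depending only on $d,s,T,R,D$, attains the rate (2) for every $\mathcal C$ with $\theta<\infty$ that is defined in $[-1,1]^T$ by polynomial equations of degree at most $D$.*

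## 5 Connection to Previous Work: Transfer Learning and Coarse Topology

The framework of [1] was developed further in [2, 3], where the excess risk is controlled through a surrogate regression problem. To our knowledge, minimax rates for polynomial output relations with unequal sample sizes were not known.

In nonparametric transfer learning, improved rates usually come from assuming that the discrepancy between source and target is small or smooth [9, 10]. Xiang, Zhou and Yang [11] study a known link that determines the target from the source. We make neither assumption: the relation may be multivalued, and the rate (2) is the cost of choosing among its values.

Ray and Schmidt-Hieber [12] showed that singular points of a known monotone link change nonparametric rates. The term involving $p$ in Theorem 9 is an effect of that kind. Tangencies between branches are also known to produce fractional exponents in finite-dimensional models [13, Prop. S1.3]. Case 2 of Theorem 8 parallels the exponential value of labels in semi-supervised learning [14].

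The closest antecedents of Theorem 4 are Yomdin's method of bounding topological complexity through polynomial approximation [15] and the coarse nodal count of Buhovsky et al. [16]. The latter bounds the number of nodal domains of depth $\varepsilon$ of a Sobolev function by $O(\varepsilon^{-d/s})$. This already gives the entropy bound for exact lifts to $E_q$, where a lift is one sign per domain. We borrow their approximation strategy and apply it to pairs of lifts, which handles arbitrary fibers and branchings.

The statistical tools are standard: Assouad's lemma [17], minimum complexity estimation [18], and Birgé's construction of estimators from tests [19].

## 6 Discussion

We determined how much data-rich tasks can improve the learning rate of data-poor tasks through a polynomial relation. The answer is governed by the branching exponent, and it is negative for the circle, the lemniscate and the sphere.

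Our upper bounds assume Sobolev regularity and a regression function in $\mathcal C$ or $\mathcal C_\delta$, whereas [1] allows general kernels and losses. We do not track the dependence on $T$, and our estimators search exponentially large lists. Efficient algorithms remain open, as does the range $n<m<n^\nu$ when $S\ge2$ and $\theta>1$.

# Appendix

## A Geometric Analysis

### A.1 Properties of the Branching Modulus

By (F2), the ends of the $(\varepsilon,\eta)$-forks rooted at $c$ form the component of $(c,c)$ in $W(c,\varepsilon,\eta)$. Apply (F3) to these sets for $\mathcal C_\delta$, with parameters $(c,\varepsilon,\eta,\delta)$. It shows that lying in the same component is a semialgebraic relation. Hence $\omega_{\mathcal C_\delta}(\varepsilon,\eta)$ is a semialgebraic function of $(\varepsilon,\eta,\delta)$.

**Proof of Proposition 2.** Suppose that $\pi$ is locally injective. By compactness, there is $\rho>0$ such that distinct points of a fiber are at least $\rho$ apart. Along an $(\varepsilon,0)$-fork, $\|a-b\|$ is continuous, starts at $0$ and avoids $(0,\rho)$. It therefore stays at $0$.

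Otherwise some $(c,c)$ lies in the closure of $\{(a,b)\in\mathcal C^2:a\ne b,\ \pi a=\pi b\}$. Curve selection gives $\omega(\varepsilon)>0$ for every $\varepsilon>0$. The Puiseux expansion gives $\omega(\varepsilon)\asymp\varepsilon^\theta$ near $0$ with $\theta$ rational, and monotonicity extends this to $(0,1]$. Since $\omega(\varepsilon)\le2\varepsilon$, we have $\theta\ge1$. ∎

**Proof of Proposition 3.** An infinite fiber contains a nonconstant path. Keeping $a$ fixed and moving $b$ along it gives $\omega(\varepsilon)\ge\varepsilon$ for small $\varepsilon$. This proves case 1, so assume now that all fibers are finite.

Suppose that $\mathcal C$ contains a smooth semialgebraic curve on which $c_1,\dots,c_{S-1}$ are constant and $c_S$ has a local maximum at an interior point $o$. Near $o$, the coordinate $c_S$ is strictly monotone on each half of the curve. Parametrizing both halves by $c_S$ gives a fork with $\eta=0$. The halves leave $o$ in opposite directions, so near $o$
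$$\langle a-o,b-o\rangle\le0,\qquad\text{and hence}\qquad\|a-b\|\ge\max\{\|a-o\|,\|b-o\|\}.$$
Thus $\omega(\varepsilon)\ge\varepsilon$ for small $\varepsilon$.

It remains to find such a curve. On the lemniscate, each coordinate attains its maximum at a nonsingular point. In case 2, finiteness of the fibers gives $\dim\pi(\mathcal C)=\dim\mathcal C$. So this dimension is $S$, and $\pi(\mathcal C)$ has nonempty interior. By Sard's theorem, $(c_1,\dots,c_{S-1})$ has a regular value with nonempty preimage in $\mathcal C$ (for $S=1$, take $\mathcal C$ itself). This preimage is a compact smooth curve without boundary, on which $c_S$ attains a maximum. ∎

**Proof of Proposition 5.** Fix $\varepsilon$. We first claim that $\omega_{\mathcal C_\delta}(\varepsilon,\delta)\le2\omega(\varepsilon)$ for some $\delta>0$.

If not, take $\delta_j\to0$ and $(\varepsilon,\delta_j)$-forks in $\mathcal C_{\delta_j}$ with openings above $2\omega(\varepsilon)$. Along a subsequence, their roots converge to some $c$, their ends converge to some $(a,b)$, and their images converge in the Hausdorff metric. The limit is a connected subset of $W(c,\varepsilon,0)$ containing $(c,c)$ and $(a,b)$. Hence $\omega(\varepsilon)\ge\|a-b\|\ge2\omega(\varepsilon)$, which contradicts $\omega(\varepsilon)>0$.

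The supremum of the admissible $\delta\le1$ is thus a positive semialgebraic function of $\varepsilon$. By (F2), it exceeds $\varepsilon^\kappa$ near $0$ when $\kappa$ is large. ∎

### A.2 Entropy of Lifts

**Proof of Theorem 4.** Put $M=\varepsilon^{-d/s}$. Take an $\varepsilon/4$-net from (F1), and approximate each of its elements to accuracy $\varepsilon/4$ by a piecewise polynomial. This gives at most $e^{KM}$ piecewise polynomials $P$, each with at most $KM$ cubes, such that every $f\in\mathcal F$ is within $\varepsilon/2$ of one of them. Assign one such $P$ to each $f$.

Fix $P$ and one of its cubes $Q$. The set
$$Z=\{(x,a,b):x\in Q,\ (a,b)\in Z_x\},\qquad Z_x=W(P(x),\varepsilon/2,\eta),$$
has uniformly bounded complexity, and its definition does not involve $g$. By (F3), $Q$ splits into at most $K$ connected cells $A$ over which $Z$ is trivial. Choose $x_A\in A$ and let
$$L_A=\{c\in\mathcal C:\|c-P(x_A)\|\le\varepsilon/2,\ \|\pi c-g(x_A)\|\le\eta/2\}.$$
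This set has at most $K$ components.

Label each $f$ by its approximant $P$ and, for every cell $A$, by the component of $L_A$ containing $f(x_A)$. There are at most $e^{KM}K^{KM}$ labels. They define the partition.

Let $f,f'$ have the same label, and fix a cell $A$. There is a path $b$ in $L_A$ from $f(x_A)$ to $f'(x_A)$. Then $u\mapsto(f(x_A),b(u))$ is a path in $Z_{x_A}$. So the two continuous sections
$$x\mapsto(f(x),f(x))\qquad\text{and}\qquad x\mapsto(f(x),f'(x))$$
of $Z$ lie in the same component of the fiber at $x_A$.

Under the trivialization, each section becomes a continuous map from the connected set $A$ to $F_A$, so it stays in one component of $F_A$. The two sections therefore lie in the same component of $Z_x$ for every $x\in A$. That component is path connected, and $Z_x\subseteq W(f(x),\varepsilon,\eta)$. This gives the required fork. ∎

### A.3 Smoothing a Fork

**Lemma 11.** *Let $Y\subseteq[-1,1]^k$ be compact and semialgebraic. Any two points in one component of $Y$ are joined by a path $[0,1]\to Y$ whose $C^s$ norm is bounded in terms of $k$, $s$ and the complexity of $Y$.*

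*Proof.* The derivatives of order at most $s$ of the maps in (F4) are Lipschitz. These maps therefore extend as $C^s$ maps to the closed cubes, with compact connected images in $Y$. A component of $Y$ is a union of such images, and their intersection graph is connected.

The two points are thus joined by a chain of at most $K$ images of line segments. Traverse each segment with a fixed smooth time change that is constant near both endpoints, and concatenate. ∎

## B Statistical Analysis

### B.1 The Lower Bound

**Proof of Theorem 6.** Put
$$\eta=\sqrt{M/m},\qquad \Delta=\min\{\omega_{\mathcal C}(\varepsilon,\eta)/2,\ \sqrt{M/n}\},$$
and assume $\Delta>0$. Take an $(\varepsilon,\eta)$-fork with root $c$ and opening at least $\Delta$. Stop it when $\|a-b\|$ first reaches $\Delta$. It then lies in
$$Y=\{(a,b)\in W(c,\varepsilon,\eta):\|a-b\|\le\Delta\}.$$
Apply Lemma 11 to $\varepsilon^{-1}(Y-(c,c))$. We obtain a path $(a,b)$ in $Y$ with the same endpoints, such that $a-c$ and $b-c$ have $C^s$ norm at most $K\varepsilon$.

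Divide $\mathcal X$ into cubes $Q=x_Q+[0,h]^d$, where $1/h=\lfloor(\varepsilon_0/\varepsilon)^{1/s}\rfloor$. Fix a smooth $\chi:[0,1]^d\to[0,1]$ that vanishes near the boundary and equals $1$ on $[1/4,3/4]^d$. For each binary vector $\sigma=(\sigma_Q)$, define on $Q$
$$f_\sigma(x)=\begin{cases}a\big(\chi((x-x_Q)/h)\big)&\text{if }\sigma_Q=0,\\ b\big(\chi((x-x_Q)/h)\big)&\text{if }\sigma_Q=1.\end{cases}$$
This function takes values in $\mathcal C$ and equals $c$ near the boundary of every cube. By the chain rule,
$$\|f_\sigma\|_{H^s}\le\sqrt T+K\varepsilon h^{-s}\le\sqrt T+K\varepsilon_0 .$$
We fix $\varepsilon_0$ so that this is at most $R$. Then $f_\sigma\in\mathcal F$ and $h^dM\le K$.

If $\sigma$ and $\sigma'$ differ in one cube, the Kullback–Leibler divergence between the two laws of the data is at most
$$\tfrac12h^d(m\eta^2+n\Delta^2)\le h^dM\le K.$$
When $m=\infty$ we have $\eta=0$. In that case $\pi f_\sigma$ does not depend on $\sigma$, and the first term is absent.

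The two alternatives on a cube have squared $L^2$ distance at least $(h/2)^d\Delta^2$. Decode $\sigma_Q$ as the alternative nearer to $\widehat f$ on $Q$. Each decoding error costs at least a quarter of that squared distance. By Assouad's lemma [17, Thm. 2.12], for some $\sigma$ the expected number of errors is at least $h^{-d}e^{-K}/4$. Hence $\mathcal R(m,n)\gtrsim\Delta^2$. ∎

### B.2 Transfer Rates

For a set $J$ of tasks, write $\|v\|_J^2=\sum_{t\in J}\|v_t\|_2^2$.

**Lemma 12.** *Consider a finite list of functions $v:\mathcal X\to[-1,1]^T$ with positive weights $\mu(v)$ of sum at most $1$. Given $n$ examples from each task in $J$, let $\widehat v$ minimize $\sum_{t\in J}\sum_i(y_{it}-v_t(x_{it}))^2+4\log(1/\mu(v))$. Then*
$$\mathbb E\|\widehat v-f\|_J^2\le\min_v\Big\{4\|v-f\|_J^2+\frac{16\log(1/\mu(v))}n\Big\}.$$

*Proof.* Let $\Xi_v$ be the sum of squared residuals of $v$ minus that of $f$, so that $\mathbb E\,\Xi_v=n\|v-f\|_J^2$. One example contributes $z^2-2z\xi$, where $z=v_t(x)-f_t(x)\in[-2,2]$. Since
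$$\mathbb E_\xi\, e^{-(z^2-2z\xi)/4}=e^{-z^2/8}\le1-z^2/16,$$
independence gives
$$\mathbb E\,e^{-\Xi_v/4}\le e^{-n\|v-f\|_J^2/16}.\tag{4}$$
Thus $\mathbb E\sum_v\mu(v)\exp(n\|v-f\|_J^2/16-\Xi_v/4)\le1$. Keep only the term $\widehat v$ and apply Jensen's inequality:
$$\frac n{16}\,\mathbb E\|\widehat v-f\|_J^2\le\mathbb E\big[\Xi_{\widehat v}/4+\log(1/\mu(\widehat v))\big].$$
By the definition of $\widehat v$, the right side does not decrease when $\widehat v$ is replaced by a fixed $v$. ∎

Unless stated otherwise, we use equal weights. Applying the lemma to an $n^{-s/(2s+d)}$-net of $\mathcal F$ proves (1).

**Proof of Theorem 7.** For the upper bound, apply Theorem 4 with $g=\pi f$ and $\eta=0$, and take one representative per class. All representatives have the correct rich coordinates, and one is within $\omega(\varepsilon)$ of $f$. Lemma 12 on the poor tasks gives risk $O(\omega(\varepsilon)^2+\varepsilon^{-d/s}/n)$.

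For the lower bound, let $r^2\ge1/n$ be the infimum in the statement, and define $\varepsilon$ by $\varepsilon^{-d/s}=nr^2/2$. If $\varepsilon>\varepsilon_0$, then $r^2\lesssim1/n$. Otherwise $\omega(\varepsilon)^2\ge r^2/2$, and Theorem 6 gives $\mathcal R(\infty,n)\gtrsim r^2$. ∎

**Proof of Theorem 8.** Case 1 is immediate.

In case 2 we have $\omega(1)=0$, so by Theorem 4 each $g$ has at most $e^K$ lifts. Let $\rho$ be as in the proof of Proposition 2. Since $\mathcal X$ is connected, distinct lifts are at least $\rho$ apart at every input. By (4), least squares selects a wrong lift with probability at most $e^{K-n\rho^2/16}$. Conversely, two distinct constants in one fiber give laws with divergence at most $2Tn$. The two-point bound [17, Thm. 2.2] gives risk $\gtrsim e^{-2Tn}$.

In case 3, put $\varepsilon=n^{-s/(2\theta s+d)}$, so that
$$\varepsilon^{-d/s}/n=\varepsilon^{2\theta}.$$
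Theorem 6 at scale $\varepsilon_0\varepsilon$ gives the lower bound for every $m$. Theorem 7 gives the upper bound for $m=\infty$.

For finite $m$ we may assume that $n$ is large. Put $\eta=\varepsilon^\kappa$, with $\kappa$ from Proposition 5. Lemma 12 on the rich tasks, applied to a net of $\mathcal F$, yields $\widehat g\in\pi\mathcal F$ with
$$\mathbb E\|\widehat g-\pi f\|_2^2\lesssim m^{-2s/(2s+d)}\le m^{-1/2}.$$
Since $s-d/2\ge1/2$, the functions in $\mathcal F$ have bounded $1/2$-Hölder norm. Hence $\|\widehat g-\pi f\|_\infty>\eta/2$ implies $\|\widehat g-\pi f\|_2^2\gtrsim\eta^{2+2d}$. By Markov's inequality this event has probability $O(m^{-1/2}\eta^{-2-2d})$. That is $O(1/n)$ when $m\ge n^\nu$ and $\nu$ is large enough.

Apply Theorem 4 to $(\widehat g,\varepsilon,\eta)$, and select a representative by Lemma 12 on the poor tasks. If there is no representative, output a constant in $\mathcal C$. Outside the event above, some representative is within $\omega_{\mathcal C}(\varepsilon,\eta)\le2\omega(\varepsilon)$ of $f$. Moreover, every representative has rich coordinates within $\eta\le\varepsilon^\theta$ of $\pi f$. The loss is bounded, so the risk is
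$$O(\varepsilon^{2\theta}+\varepsilon^{-d/s}/n+1/n)=O(\varepsilon^{2\theta}).\qquad∎$$

**Proof of Corollary 10.** By summing squares and rescaling, $\mathcal C$ is the zero set in $[-1,1]^T$ of one polynomial $\phi$, of degree at most $2D$ and with coefficients in $[-1,1]$. Put $\zeta=e^{-\log^2n}$. These polynomials have a $\zeta$-net $\mathcal N$ in the sup norm on the cube, with $\log|\mathcal N|\lesssim1+\log^2n$.

For each $\phi'\in\mathcal N$ and $0\le j\le n$, apply Theorem 4 to $\mathcal C'=\{y\in[-1,1]^T:|\phi'(y)|\le\zeta\}$, with $g=\pi f$, $\varepsilon=2^{-j}$ and $\eta=0$. Give each representative the weight
$$\big[(n+1)\,|\mathcal N|\,\exp(K2^{jd/s})\big]^{-1},$$
and apply Lemma 12 to the combined list on the poor tasks. This estimator does not depend on $\mathcal C$.

Let $\phi'$ be within $\zeta$ of $\phi$. The Łojasiewicz inequality [6, Cor. 2.6.7] gives $\operatorname{dist}(y,\mathcal C)\le K|\phi(y)|^\alpha$ on the cube, for some $\alpha>0$. Hence $\mathcal C\subseteq\mathcal C'\subseteq\mathcal C_{K\zeta^\alpha}$. Choose $j$ with $2^{-j}\asymp n^{-s/(2\theta s+d)}$. Since $\zeta$ decays faster than any power of $n$, Proposition 5 gives $\omega_{\mathcal C'}(2^{-j},0)\le2\omega(2^{-j})$ for large $n$. Lemma 12 now gives (2), up to a negligible term $O(\log^2n/n)$. ∎

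## C One Rich Task

We use the assumptions of Theorem 9.

**Lemma 13.** *For small $\varepsilon$, if $c,c'$ lie in a connected set $G\subseteq\mathcal C$ of diameter at most $\varepsilon$, then*
$$\|c-c'\|\le\omega(\varepsilon)+K|c_1-c_1'|^{1/p}.$$

*Proof.* Call the endpoints of the arcs vertices. For small $\varepsilon$, the set $G$ contains at most one vertex. If it contains none, it is a point or lies in one arc, and Hölder continuity suffices.

Otherwise $G$ is a union of initial segments of the arcs at one vertex $o$. If $o_1$ lies between $c_1$ and $c_1'$, apply Hölder continuity to the pairs $(c,o)$ and $(o,c')$.

In the remaining case, we may assume that $c_1$ lies between $o_1$ and $c_1'$. Let $c''$ be the point with first coordinate $c_1$ on the arc of $c'$. The segments from $o$ to $c$ and from $o$ to $c''$ lie in $G$. Parametrized by their first coordinate, they form an $(\varepsilon,0)$-fork. Hence $\|c-c''\|\le\omega(\varepsilon)$, while $\|c''-c'\|\le K|c_1-c_1'|^{1/p}$. ∎

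**Proof of Theorem 9.** By Theorem 8 we may assume $m<\infty$.

*Lower bound.* Theorem 8 gives the first term. For the second, put
$$r=\min\{n^{-s/(2s+d)},\ m^{-s/(2ps+d)}\},$$
so that $r^{-d/s}/n\ge r^2$ and $r^{-d/s}/m\ge r^{2p}$. Let $\varepsilon$ be a small constant multiple of $r$. Keep $a$ at the point $o$ of (3), and move $b$ along the arc until $\|b-o\|=\varepsilon$. This is an $(\varepsilon,r^p)$-fork with opening $\varepsilon$. Theorem 6 gives $\mathcal R(m,n)\gtrsim r^2$.

*Upper bound.* We may assume that $n$ is large, $m\ge2n$ and $m^{-s/(2ps+d)}\le n^{-s/(2s+d)}$, since otherwise (1) suffices. Now put
$$\varepsilon=n^{-s/(2\theta s+d)},\qquad r=\max\{\varepsilon^\theta,\ m^{-s/(2ps+d)}\}.$$
Then $r\le\varepsilon$ and $mr^{2p}\ge r^{-d/s}$. We construct an estimator with risk $O(r^2)$.

*Step 1: separation.* Partition $\mathcal F$ into classes $U$ by Theorem 4 with parameters $(\varepsilon,\infty)$. Intersect with the partition for $(r,\infty)$ to divide each class into at most $\exp(Kr^{-d/s})$ nonempty subclasses $V$. Choose representatives $f_U$ and $f_V$.

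Let $\Gamma(c,\rho)$ be the component of $c$ in $\{a\in\mathcal C:\|a-c\|\le\rho\}$. For $f\in V\subseteq U$ and every $x$, Theorem 4 gives
$$f(x)\in\Gamma(f_V(x),r)\subseteq\Gamma(f_U(x),2\varepsilon).\tag{5}$$
Let $I_V(x)=[\inf_{f\in V}f_1(x),\ \sup_{f\in V}f_1(x)]$. Its endpoints are continuous in $x$ because $\mathcal F$ is equicontinuous. Since $\pi\Gamma(f_V(x),r)$ is a compact interval, it contains $I_V(x)$.

For $V,V'\subseteq U$, let $w(x)=\frac12\operatorname{dist}(I_V(x),I_{V'}(x))\le1$. There are points of $\Gamma(f_V(x),r)$ and $\Gamma(f_{V'}(x),r)$ whose first coordinates differ by $2w(x)$. By (5) and Lemma 13,
$$\|f_V(x)-f_{V'}(x)\|\le2r+\omega(4\varepsilon)+Kw(x)^{1/p}.$$
Using $\omega(4\varepsilon)\lesssim r$ and Jensen's inequality, we obtain
$$\|f_V-f_{V'}\|_2\le K_1\big(r+\|w\|_2^{1/p}\big).\tag{6}$$

*Step 2: tests.* Fix an ordering of each pair $V\ne V'$ in $U$. Where $w>0$, let $\tau(x)$ be the midpoint of the gap between the two intervals. There, set $\widetilde w=w$ if $I_V$ is the upper interval and $\widetilde w=-w$ otherwise. Elsewhere set $\widetilde w=\tau=0$.

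Using $m-n\ge m/2$ rich examples, declare that $V$ *beats* $V'$ if
$$\sum_i\widetilde w(x_{i1})\big(y_{i1}-\tau(x_{i1})\big)>0,$$
and that $V'$ beats $V$ otherwise. If $f\in V$, then $\widetilde w\,(f_1-\tau)\ge w^2$, so
$$\mathbb E\,e^{-\widetilde w(x)(y-\tau(x))}\le\mathbb E\,e^{-w(x)^2/2}\le1-\|w\|_2^2/4.$$
The case $f\in V'$ is symmetric. The subclass containing $f$ therefore loses with probability at most $\exp(-m\|w\|_2^2/8)$.

*Step 3: estimation within a class.* Let $\Lambda(V)$ be the largest value of $\|f_V-f_{V'}\|_2$ over the subclasses $V'\subseteq U$ that beat $V$, or $0$ if there are none. Let $\widehat V$ minimize $\Lambda$, and put $\widehat f_U=f_{\widehat V}$.

Suppose that $f\in V^*\subseteq U$. Either $\widehat V=V^*$ or one of them beats the other. In both cases $\|\widehat f_U-f_{V^*}\|_2\le\Lambda(V^*)$. By (6) and a union bound, for $u$ above a constant,
$$\mathbb P\big(\Lambda(V^*)\ge K_1(1+u)r\big)\le\exp\big(Kr^{-d/s}-mr^{2p}u^{2p}/8\big)\le e^{K-u^2/8}.$$
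Since $\|f_{V^*}-f\|_\infty\le r$, integrating this tail gives $\mathbb E\|\widehat f_U-f\|_2^2\lesssim r^2$.

*Step 4: selection of the class.* Apply Lemma 12 to the at most $\exp(K\varepsilon^{-d/s})$ functions $\widehat f_U$, using the $n$ unused examples from each of the $T$ tasks. The risk is
$$O(r^2+\varepsilon^{-d/s}/n)=O(r^2+\varepsilon^{2\theta})=O(r^2).\qquad∎$$
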